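\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ball}{\mathcal{B}_{2r,2}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Short Proofs of the Approximation Bounds for\\ Multiplicative Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks whose only non-linearity is multiplication approximate generalized bandlimited functions and Sobolev-type balls without the curse of dimensionality. We give short, self-contained proofs of these theorems of Ben-Shaul, Galanti and Dekel. For bandlimited functions, we show that a Taylor expansion at the center of the cube can replace Chebyshev approximation theory. For Sobolev-type balls, we iterate the single neuron $y\mapsto 2y^2-1$ and need no complex analysis. The hypotheses are unchanged and the conclusions are stronger. At error $\epsilon$, the depth drops from $\cO(\log\frac1\epsilon)$ to $\cO(\log\log\frac1\epsilon)$ for the first class. For the second, in dimension $d$ and with smoothness $r$, it drops from $\cO(d\epsilon^{-1/r})$ to $\cO(\log\frac d\epsilon)$.
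\end{abstract}

\section{Introduction}

Products of intermediate neurons occur in many modern architectures, attention being the best-known case. To isolate their effect, \citet{BGD} studied networks that have multiplication gates and no activation function. They asked how many layers and neurons such a network needs in order to reach $L_2$ error $\epsilon$ on the cube $[0,1]^d$.

Bounds that are not exponential in $d$ go back to \citet{Barron}, who wrote the target as an average of ridge functions and applied the sampling argument of Maurey \citep{Pisier}. \citet{MYD} followed this plan for ReLU networks and generalized bandlimited functions, which are superpositions of ridge functions $K(\omega\cdot x)$ with an analytic kernel $K$. They noted that the power-series construction of \citet{EW} does not apply directly, and used Bernstein's theorem on the convergence of Chebyshev series \citep[Theorem 8.2]{Trefethen}. \citet{LLWY} took the same route for networks whose activations include $x$ and $x^2$.

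The proof of \citet{BGD} also starts from Bernstein's theorem. It realizes the resulting polynomials one monomial at a time, treats the real and imaginary parts of $K$ separately, and invokes Maurey's theorem. This gives their bound for bandlimited functions (their Theorem~3). Their bounds for the Sobolev-type ball $\ball$ (their Theorems~4 and~5) are deduced from the bandlimited case by estimating $e^{it}$ on a large ellipse.

In this paper, we prove all three theorems using Cauchy's estimate, Plancherel's identity and the variance of a sample mean. We keep the sampling step, whose proof takes a few lines, and simplify the rest through two observations.
\begin{itemize}
\item Although the kernel is needed on all of $[-dM,dM]$, where $M$ is the band, each single ridge function uses at most half of that interval. Under the hypotheses of \citet{BGD}, one Taylor series converges geometrically there. Bernstein's theorem and Chebyshev series are therefore unnecessary.
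\item For $\ball$, the only ridge functions are cosines, and the double-angle formula is one multiplicative neuron. This case needs neither the bandlimited theorem nor networks for general polynomials.
\end{itemize}
Table~\ref{tab} compares the resulting bounds with the earlier ones.

The network gadgets themselves are known. Evaluating polynomials in logarithmic depth is standard; see \citet{LTY} for rectified power units. Computing a cosine by scaling and doubling is a classical numerical method \citep{SB}, and a variant is used in homomorphic encryption \citep{CHKKS}. For ReLU networks we use the tent map of \citet{Telgarsky}, together with the idea of \citet{BN} of writing a cosine as an average of piecewise linear waves, which was developed further by \citet{LM} and \citet{SKH}. We claim no novelty for the ReLU rate, which also follows by applying Theorem~1 of \citet{BN} after truncating the spectrum.

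\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|ccccc|}
\hline
Space & Model & \# neurons & Depth & Reference\\
\hline
Bandlimited & ReLU & $\cO(\epsilon^{-2}\log^2\frac1\epsilon)$ & $\cO(\log^2\frac1\epsilon)$ & \citet{MYD}\\
Bandlimited & Multiplicative & $\cO(\epsilon^{-2}\log\frac1\epsilon)$ & $\cO(\log\frac1\epsilon)$ & \citet{BGD}\\
Bandlimited & Multiplicative & $\cO(\epsilon^{-2}\log\frac1\epsilon)$ & $\cO(\log\log\frac1\epsilon)$ & Theorem~\ref{thm:band}\\
\hline
$\ball$ & ReLU & $\cO(d^2\epsilon^{-2-2/r})$ & $\cO(d^2\epsilon^{-2/r})$ & \citet{BGD}\\
$\ball$ & Multiplicative & $\cO(d\epsilon^{-2-1/r})$ & $\cO(d\epsilon^{-1/r})$ & \citet{BGD}\\
$\ball$ & Either & $\cO(\epsilon^{-2}\log\frac d\epsilon)$ & $\cO(\log\frac d\epsilon)$ & Theorems~\ref{thm:relu} and~\ref{thm:mult}\\
\hline
\end{tabular}
\caption{Network sizes that suffice for error $\epsilon$ in $L_2([0,1]^d)$.}
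\label{tab}
\end{table}

\section{Problem Setup}

We work in the setting of \citet{BGD}. Throughout, $d\ge2$ and $B=[0,1]^d$, and errors are measured in $L_2(B)$. Since $B$ has volume one, a uniform bound on $B$ is also an $L_2(B)$ bound.

\subsection{Target Function Spaces}

{\bf Generalized bandlimited functions.\enspace} Fix a band $M\ge1$ and a kernel $K:\R\to\C$. The space $\mathcal H_{K,M}(B)$ consists of the functions
\begin{equation}\label{eq:band}
f(x)=\int_{[-M,M]^d}F(\omega)K(\omega\cdot x)\dd\omega,\qquad x\in B,
\end{equation}
with $F$ complex-valued and square-integrable. We write $C_F=\int|F(\omega)|\dd\omega$. The arguments $\omega\cdot x$ fill the interval $[-R,R]$, where $R=dM$. Accordingly, as in the proofs of \citet{BGD}, the analyticity of $K$ is measured on an ellipse around this interval.

\begin{definition}[Bernstein ellipse]
For $s>1$, the ellipse $E_s^R$ is the curve $\{\alpha\cos\varphi+i\beta\sin\varphi:\varphi\in\R\}$, where $\alpha=R(s+s^{-1})/2$ and $\beta=R(s-s^{-1})/2$. In particular, $\alpha^2-\beta^2=R^2$.
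\end{definition}

\noindent{\bf Sobolev-type balls.\enspace} Normalize the Fourier transform by $\cF f(\omega)=\int f(x)e^{-i\omega\cdot x}\dd x$. For $r\ge1$, the ball $\ball$ consists of the real-valued $f\in L_2(\R^d)$ with
\[
\frac1{(2\pi)^d}\int_{\R^d}|\cF f(\omega)|\dd\omega\le1
\qquad\text{and}\qquad
\frac1{(2\pi)^d}\int_{\R^d}|\omega|^{2r}|\cF f(\omega)|^2\dd\omega\le1 .
\]

\subsection{Neural Network Architectures}

A network of depth $L$ computes vectors $y_0=x,y_1,\dots,y_L$, where $y_\ell\in\R^{p_\ell}$ and the output $y_L$ is a scalar. Its number of neurons is $G=p_1+\dots+p_{L-1}$.

\begin{definition}[ReLU network]
In a ReLU network, $y_{\ell,j}=\sigma(\langle w_{\ell,j},y_{\ell-1}\rangle+b_{\ell,j})$ for $1\le\ell<L$, where $\sigma(t)=\max(0,t)$. The output is an affine function of $y_{L-1}$.
\end{definition}

\begin{definition}[Multiplicative network]
In a multiplicative network,
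\[
y_{\ell,j}=\langle w_{\ell,j},y_{\ell-1}\rangle+a_{\ell,j}\,y_{\ell-1,j_1}\,y_{\ell-1,j_2}+b_{\ell,j}
\qquad(1\le \ell\le L),
\]
where the parameters are real and the indices $j_1,j_2$ depend on the neuron.
\end{definition}

Every multiplicative network built below has an affine first layer and an affine output layer. We allow $j_1=j_2$; to avoid this, it suffices to duplicate each hidden neuron.

\section{Representation Power of Multiplicative Neural Networks}

In this section, we approximate a single ridge function and then pass to superpositions. Two routine lemmas and the ReLU variant are proved in Appendix~\ref{app}. We begin with polynomials.

\begin{lemma}\label{lem:poly}
Let $n$ be a power of two, $P$ a real polynomial of degree at most $n$, and $\omega\in\R^d$. Then $P(\omega\cdot x)$ is computed by a multiplicative network of depth $\log_2n+2$ with fewer than $2n$ neurons.
\end{lemma}

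\noindent{\bf Approximation of analytic functions.\enspace} Suppose that $K$ is holomorphic inside $E_s^R$, with $s>2$. Its Taylor series at the origin may diverge on part of $[-R,R]$, since $\beta<R$ when $s<1+\sqrt2$. The remedy is to let the point of expansion depend on $\omega$.

\begin{lemma}\label{lem:taylor}
Let $s>2$, and let $K$ be holomorphic with $|K|\le C_K$ inside $E_s^R$, where $R=dM$. Let $\omega\in[-M,M]^d$, and let $P$ be the Taylor polynomial of $K$ of degree $n$ at $c=\omega\cdot(\frac12,\dots,\frac12)$. Then
\[
|K(\omega\cdot x)-P(\omega\cdot x)|\le4C_K\,s^{-n/3}\qquad\text{for all }x\in B.
\]
\end{lemma}

\begin{proof}
We have $|c|\le R/2$ and $|\omega\cdot x-c|\le R/2$. Every point $z=\alpha\cos\varphi+i\beta\sin\varphi$ of the ellipse satisfies
\[
|z-c|^2=\Big(R\cos\varphi-\frac{\alpha c}R\Big)^2+\beta^2\Big(1-\frac{c^2}{R^2}\Big)\ge\frac34\beta^2 .
\]
Put $\rho=s^{1/3}$. From $s>2$ we get $\sqrt3\,\beta/R>\frac{3\sqrt3}8s>\rho>\frac54$. Thus the closed disc of radius $\rho R/2$ about $c$ lies inside the ellipse. By Cauchy's estimate, the $j$th term of the Taylor series, evaluated at $\omega\cdot x$, has modulus at most $C_K\rho^{-j}$. The terms with $j>n$ therefore contribute at most $C_K\rho^{-n}/(\rho-1)\le4C_K\rho^{-n}$.
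\end{proof}

\noindent{\bf Approximation of bandlimited functions.\enspace} To pass from ridge functions to their integrals, we use Maurey's sampling argument in the following form. It holds for either architecture.

\begin{lemma}\label{lem:sample}
Let $g(x)=\int h_\xi(x)\dd\mu(\xi)$, where $\mu$ is a positive measure of mass at most $C$ and $h_\xi(x)\in[-1,1]$ is jointly measurable in $\xi$ and $x\in B$. Suppose that each $h_\xi$ is uniformly within $\delta$ on $B$ of a network with depth $L$, at most $G$ neurons and an affine output layer. Then, for every integer $m\ge1$, some network of depth $L$ with at most $mG$ neurons is within $C(m^{-1/2}+\delta)$ of $g$ in $L_2(B)$.
\end{lemma}

\begin{theorem}\label{thm:band}
Let $\epsilon\in(0,1)$, $M\ge1$ and $s>2$. Let $K$ be holomorphic with $|K|\le C_K$ inside $E_s^{dM}$, and suppose that $|K|\le1$ on $[-dM,dM]$. Let $f$ be a real-valued function of the form \eqref{eq:band}, and put
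\[
\lambda=\max\Big\{1,\ \frac1{\log_2s}\log_2\frac{C_FC_K}\epsilon\Big\}.
\]
Then some multiplicative network of depth at most $\log_2\lambda+7$, with at most $240\,\lambda\,C_F^2/\epsilon^2$ neurons, is within $\epsilon$ of $f$ in $L_2(B)$.
\end{theorem}

\begin{proof}
If $C_F\le\epsilon$, then $|f|\le\epsilon$ and the zero network suffices. Otherwise, let $m=\lceil4C_F^2/\epsilon^2\rceil\le5C_F^2/\epsilon^2$, and let $n$ be the power of two in $[12\lambda,24\lambda)$. Then $s^{n/3}\ge s^{3+\lambda}\ge8C_FC_K/\epsilon$.

Write $F=|F|e^{i\theta}$. Since $f$ is real,
\[
f(x)=\int h_\omega(x)\,|F(\omega)|\dd\omega,\qquad h_\omega(x)=\operatorname{Re}\big(e^{i\theta(\omega)}K(\omega\cdot x)\big)\in[-1,1].
\]
By Lemma~\ref{lem:taylor}, $h_\omega$ is uniformly within $\delta=\epsilon/(2C_F)$ of $\operatorname{Re}(e^{i\theta(\omega)}P(\omega\cdot x))$. This is a real polynomial in $\omega\cdot x$ of degree at most $n$. Lemmas~\ref{lem:poly} and~\ref{lem:sample} now give a network with depth $\log_2n+2$, at most $2nm$ neurons, and error at most $C_F(m^{-1/2}+\delta)\le\epsilon$.
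\end{proof}

Under the same hypotheses, Theorem~3 of \citet{BGD} asserts depth $\cO(\lambda)$ and $\cO(\lambda C_F^2/\epsilon^2)$ neurons. Theorem~\ref{thm:band} therefore contains it, including its dependence on $s$, $C_K$ and $C_F$. The convention $\lambda\ge1$ is implicit there, since a network has at least one layer.

\medskip
\noindent{\bf Approximation of smooth functions.\enspace} The next two theorems use only Lemma~\ref{lem:sample}. Their implied constants are absolute.

\begin{theorem}\label{thm:relu}
Let $r\ge1$, $f\in\ball$ and $\epsilon\in(0,1)$. Then some ReLU network of depth $\cO(\log\frac d\epsilon)$, with $\cO(\epsilon^{-2}\log\frac d\epsilon)$ neurons, is within $\epsilon$ of $f$ in $L_2(B)$.
\end{theorem}

\begin{theorem}\label{thm:mult}
Let $r\ge1$, $f\in\ball$ and $\epsilon\in(0,1)$. Then some multiplicative network of depth $\cO(\log\frac d\epsilon)$, with $\cO(\epsilon^{-2}\log\frac d\epsilon)$ neurons, is within $\epsilon$ of $f$ in $L_2(B)$.
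\end{theorem}

\begin{proof}
Write $F=(2\pi)^{-d}\cF f=|F|e^{i\theta}$ with $|\theta|\le\pi$, so that $\int|F|\le1$. Put
\begin{equation}\label{eq:g}
g(x)=\int_{|\omega|\le2/\epsilon}\cos\big(\omega\cdot x+\theta(\omega)\big)\,|F(\omega)|\dd\omega .
\end{equation}
Then $f-g$ is the real part of $\cF^{-1}(\mathbf 1_{|\omega|>2/\epsilon}\,\cF f)$, and Plancherel's identity gives
\begin{equation}\label{eq:tail}
\|f-g\|_{L_2(B)}^2\le\frac1{(2\pi)^d}\int_{|\omega|>2/\epsilon}|\cF f(\omega)|^2\dd\omega\le(\epsilon/2)^{2r}\le(\epsilon/2)^2 .
\end{equation}
Let $T=7\sqrt d/\epsilon$ and $k=\lceil\log_2(T^3/\epsilon)\rceil=\cO(\log\frac d\epsilon)$. For $x\in B$, the phase $t=\omega\cdot x+\theta(\omega)$ in \eqref{eq:g} satisfies $|t|\le T\le2^k$.

The map $q(y)=2y^2-1$ sends $[-1,1]$ into itself, is $4$-Lipschitz there, and satisfies $q(\cos u)=\cos2u$. Since $k\ge2$, its $k$th iterate $q^{\circ k}$ sends $\sin(t/2^k)=\cos(t/2^k-\pi/2)$ to $\cos t$. Hence
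\[
\big|q^{\circ k}(t/2^k)-\cos t\big|\le4^k\,\big|t/2^k-\sin(t/2^k)\big|\le\frac{|t|^3}{6\cdot2^k}\le\frac\epsilon6 .
\]
As a function of $x$, the value $q^{\circ k}(t/2^k)$ is computed by a chain of $k+1$ neurons followed by an identity output. Apply Lemma~\ref{lem:sample} with $C=1$, $\delta=\epsilon/6$ and $m=\lceil9/\epsilon^2\rceil$. It gives a network of depth $k+2$ with at most $(k+1)m$ neurons that is within $\epsilon/2$ of $g$. By \eqref{eq:tail}, this network is within $\epsilon$ of $f$.
\end{proof}

For $\epsilon\ge1$ the zero network suffices, since $|f|\le1$. For $\epsilon<1$ we have $\ln(d/\epsilon)\le(r+1)\,d\,\epsilon^{-1/r}$. Thus Theorems~\ref{thm:relu} and~\ref{thm:mult} imply Theorems~4 and~5 of \citet{BGD}, whose bounds are listed in Table~\ref{tab}.\footnote{We use the bounds in their theorem statements, proofs and table. The running text of the January 2023 version twice prints the exponent $1+1/r$ in place of $2+1/r$. The network in their Theorem~5 is multiplicative, as its proof shows, although the statement says ``ReLU''.} The constants there also depend on $r$, because $\log(1/\epsilon)$ is absorbed into $\epsilon^{-1/r}$ in the same way.

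\section{Conclusions}

Earlier proofs of these theorems rest on the approximation of analytic functions by Chebyshev series. We have shown that sampling, combined with one Taylor expansion or with the double-angle formula, gives the same theorems with exponentially smaller depth. The Taylor argument uses the hypothesis $s>2$ of \citet{BGD}, and does not cover the whole range $s>1$ that \citet{MYD} allow for ReLU networks.

On $\ball$, we obtain the same bounds for both architectures. The polynomial gap between the two earlier upper bounds was therefore a product of their proofs. Deciding whether multiplication has a real advantage on this class would require lower bounds, which we do not address.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The first layer computes $t=\omega\cdot x$. If a layer holds $t,t^2,\dots,t^j$, the next one copies these values and also multiplies each by $t^j$, so it holds $t,t^2,\dots,t^{2j}$. All powers up to $t^n$ are available after $\log_2n+1$ layers, which contain $1+2+4+\dots+n<2n$ neurons. An affine output layer forms $P(t)$.
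\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The case $\mu=0$ is trivial. By rescaling the output, we may assume that $\mu$ is a probability measure and $C=1$. For independent samples $\xi_1,\dots,\xi_m$ from $\mu$,
\[
\mathbb E\,\Big\|\frac1m\sum_{j=1}^mh_{\xi_j}-g\Big\|_{L_2(B)}^2=\frac1m\int_B\operatorname{Var}\big(h_{\xi_1}(x)\big)\dd x\le\frac1m .
\]
Fix a sample for which the norm is at most $m^{-1/2}$. Replacing each $h_{\xi_j}$ by its network changes the average by at most $\delta$. Place these $m$ networks side by side, and merge their affine output layers into one that computes the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Keep $g$, $T$ and $k$ from the proof of Theorem~\ref{thm:mult}. Let $\Delta$ be the $2\pi$-periodic triangle wave with $\Delta(u)=1-2|u|/\pi$ on $[-\pi,\pi]$. It is even and satisfies $\Delta(u+\pi)=-\Delta(u)$. Therefore
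\[
\int_{-\pi/2}^{\pi/2}\Delta(t-v)\cos v\dd v
=\frac12\int_{-\pi}^{\pi}\Delta(u)\cos(t-u)\dd u
=\cos t\int_0^\pi\Delta(u)\cos u\dd u=\frac4\pi\cos t .
\]
So \eqref{eq:g} expresses $g$ as an integral of the functions $\Delta(w)$, where $w=\omega\cdot x+\theta(\omega)-v$, against the positive measure $\frac\pi4|F(\omega)|\cos v\dd\omega\dd v$. This measure has mass at most $\pi/2$, and $|w|\le2\sqrt d/\epsilon+3\pi/2\le T\le2^k$ on $B$.

The tent map $\tau(y)=2|y|-1=2\sigma(y)+2\sigma(-y)-1$ satisfies $\tau(\Delta(u))=\Delta(2u)$. Indeed, both sides are even and $\pi$-periodic, and both equal $1-4u/\pi$ on $[0,\pi/2]$. Moreover, $2u/\pi=\Delta(u-\pi/2)$ for $|u|\le\pi/2$. Taking $u=w/2^k$ gives
\[
\tau^{\circ k}\Big(\frac{2w}{\pi2^k}\Big)=\Delta(w-2^{k-1}\pi)=\Delta(w).
\]
Thus $\Delta(w)$ is computed exactly on $B$ by a ReLU network of depth $k+1$ with $2k$ neurons. Apply Lemma~\ref{lem:sample} with $C=\pi/2$, $\delta=0$ and $m=\lceil\pi^2/\epsilon^2\rceil$. It gives a network of depth $k+1$ with at most $2km$ neurons that is within $\epsilon/2$ of $g$, and hence within $\epsilon$ of $f$ by \eqref{eq:tail}.
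\end{proof}

\end{document}
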